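\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cp}{\{0,1\}^\infty}
\newcommand{\fs}{\{0,1\}^{*}}
\newcommand{\M}{\mathcal M^O_{\mathrm{refl}}}
\newcommand{\E}{\mathbb E}
\newcommand{\mis}{\operatorname{mis}}

\title{How Far Ahead Reflective Solomonoff Induction\\ Learns Incomplete Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A Bayesian predictor that dominates the true probability law eventually forecasts the whole future correctly. By the theorem of Blackwell and Dubins \cite{BD}, its conditional distribution approaches the true one in total variation. Often, however, only part of the true law is simple. Every even bit might repeat the bit before it, for instance, while the odd bits follow no effective law at all. A partial description of this kind is called an incomplete model. Solomonoff's predictor \cite{Solomonoff} handles such models imperfectly. After normalization it learns the repeated bits one step ahead \cite{LHG}, but its errors need not be summable \cite{BK}.

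Reflective oracles \cite{FTC,WHLT} improve the situation. Each such oracle $O$ determines a class $\M$ of probability measures with a dominant member $\xi^O$, and hypotheses built from the forecasts of $\xi^O$ stay in the class. Kusum \cite[Theorem~2.6]{Kusum} uses this closure to prove that $\xi^O$ learns computable interval bounds on the probability of the next bit. The expected total squared error is at most $\frac12(K+O(1))\ln2$, where $K$ is the description length of the model. For one event about the next $m$ bits, with $m$ fixed, the bound becomes $\frac m2(K+\log_2m+O(1))\ln 2$ \cite[Theorem~4.1]{Kusum}. These results do not cover horizons that grow with time, or the infinite horizon of Blackwell and Dubins.

We determine exactly how far ahead the guarantee extends. Suppose that after $t$ observations the predictor forecasts the next $h(t)$ bits. We prove that \emph{these forecasts approach every true effective incomplete model in total variation if and only if $h$ is eventually bounded by an $O$-computable function} (Theorem~\ref{thm:exact}). The models may impose any effective convex constraints on the future. When $h$ has no such bound, convergence already fails for repeated bits. In particular, the Blackwell--Dubins conclusion fails for this model, whichever reflective oracle and dominant predictor are chosen.

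The positive half comes with an error bound in which the length of the horizon does not appear. Assume that $h$ is $O$-computable and that later forecast windows do not end before earlier ones. Let an adversary see the entire sequence and then select any family of disjoint windows. The expected sum of the squared total variation errors over that family is at most $2(K+O(1))\ln2$, where $K$ is the joint description length of the model and the horizon, and the sum has an exponential tail (Theorem~\ref{thm:upper}). A cost linear in the description length of the horizon is unavoidable, even for repeated bits (Proposition~\ref{prop:sharp}). For constant horizons our argument recovers both of Kusum's bounds, extends them to general convex models, and removes the term $\log_2m$.

We also answer the two questions left open in \cite[Section~3]{Kusum}. There, a specially modified predictor is shown to compute every hypothesis in $\M$. It is left unresolved whether $\xi^O$ itself does so, and whether some dominant member does not. We show that every dominant member does (Theorem~\ref{thm:presentation}). The horizon criterion can therefore be stated without mentioning the oracle: the predictor learns incomplete models over exactly those horizons that have a bound computable from its own forecasts.

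The rest of this section fixes notation. Section~2 develops a comparison argument for overlapping bets and proves the error bound, the horizon criterion and the lower bound. Section~3 proves the representation theorem. The appendix shows that the horizons that work for all reflective oracles are the computably bounded ones.

\subsection{Preliminaries and Notation}

\textit{Strings and Measures.} We write $\epsilon$ for the empty string, $|\sigma|$ for the length of $\sigma\in\fs$, and $\sigma\preceq\tau$ when $\sigma$ is a prefix of $\tau$. The first $t$ bits of $\alpha\in\cp$ are $\alpha_{1:t}$, where $t\in\mathbb N=\{0,1,\ldots\}$. All measures are Borel probability measures on $\cp$, and $\mu(\sigma)$ is the probability of beginning with $\sigma$. If $\mu(\sigma)>0$, then $\mu_\sigma$ is the conditional law of the bits after $\sigma$, and $\mu(b|\sigma)=\mu_\sigma(b)$. A function on $\{0,1\}^m$ is also regarded as a function of the first $m$ bits of a sequence. Logarithms are natural unless a base is shown.

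\textit{Reflective Oracles.} We follow the conventions of \cite{Kusum,WHLT}. A query consists of a probabilistic oracle machine $T$, a string $\sigma$ and a rational $p\in[0,1]$. The oracle answers $1$ with probability $O(T,\sigma,p)$, independently at each call. Let $\lambda^O_T(b|\sigma)$ be the probability that $T$, using $O$, halts on $\sigma$ with output $b$. The oracle is \emph{reflective} if there are numbers $q_{T,\sigma}$ with
\begin{equation}
\label{eq:reflective}
\lambda_T^O(1|\sigma)\leq q_{T,\sigma}\leq1-\lambda_T^O(0|\sigma),
\qquad
O(T,\sigma,p)=\begin{cases}1,&p<q_{T,\sigma},\\0,&p>q_{T,\sigma}.\end{cases}
\end{equation}
Such oracles exist \cite{FTC,WHLT}, and we fix one. Each machine $T$ determines a measure whose next bit after $\sigma$ is $1$ with probability $q_{T,\sigma}$. These measures form the class $\M$.

\textit{Computability and Complexity.} A \emph{name} of a real-valued function $F$ on finite objects assigns to each pair $(x,k)$ a rational within $2^{-k}$ of $F(x)$. We call $F$ \emph{$O$-computable} if some machine using $O$ almost surely returns such a rational on each input $(x,k)$. Different runs may return different rationals. We write $K(T)$ for the prefix complexity of the index of $T$. For an $O$-computable function, a tuple of such functions, or a member of $\M$, the complexity $K$ is the least $K(T)$ over machines that specify it. We use two facts \cite[Theorems~8 and~9]{WHLT}, which are proved by binary search and by sampling.
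\begin{enumerate}[label=(R\arabic*)]
\item The function $(T,\sigma)\mapsto q_{T,\sigma}$ is $O$-computable.
\item From a program for an $O$-computable $p:\fs\to[0,1]$, one can effectively obtain a machine $T$ with $q_{T,\sigma}=p(\sigma)$ for all $\sigma$.
\end{enumerate}

\textit{The Predictor.} Some member of $\M$ is at least $2^{-K(\nu)}\nu$ for every $\nu\in\M$; see \cite[Theorem~20]{WHLT} and \cite[Section~2.1]{Kusum}. Throughout, $\xi=\xi^O$ is \emph{any} member of $\M$ that dominates each member up to a constant factor. It follows that $\xi$ has full support and that
\begin{equation}
\label{eq:dominance}
\xi(\sigma)\geq2^{-K(\nu)-O(1)}\nu(\sigma)
\qquad(\nu\in\M,\ \sigma\in\fs).
\end{equation}
Unless stated otherwise, constants depend only on the oracle, the predictor and the coding conventions.

\section{Reflective Prediction over Growing Horizons}

As in \cite{Kusum}, we turn the predictor's errors into a competing hypothesis and apply dominance. Long horizons raise two difficulties. The competitor must make discrete choices from approximations that vary between runs, and it must bet on windows that overlap. We treat these points first and then prove the error bound and its converse.

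\subsection{Randomized comparison hypotheses}

A positive function $Z$ on $\fs$ is a \emph{$\rho$-supermartingale} if $\sum_b\rho(b|\sigma)Z(\sigma b)\leq Z(\sigma)$ for every $\sigma$. Here the conditionals of $\rho$ at histories of probability zero are fixed arbitrarily. The following variant of \cite[Proposition~2.5]{Kusum} allows $Z$ to depend on the run of the machine that produces it.

\begin{proposition}
\label{prop:random}
Suppose that a machine $R$ using $O$ runs forever and almost surely prints a name of a positive $\xi$-supermartingale $Z$ with $Z(\epsilon)=1$. Then, averaging over runs,
\[
\E[Z(\sigma)]\leq2^{K(R)+O(1)}\qquad\text{for every }\sigma\in\fs.
\]
\end{proposition}

\begin{proof}
For each run define a full-support measure by
\[
\nu_Z(b|\sigma)=\frac{\xi(b|\sigma)Z(\sigma b)}{\xi(0|\sigma)Z(\sigma0)+\xi(1|\sigma)Z(\sigma1)}.
\]
The denominator is at most $Z(\sigma)$, so $\nu_Z(\sigma)\geq\xi(\sigma)Z(\sigma)$ by induction. The average $\nu(\sigma)=\E[\nu_Z(\sigma)]$ is again a full-support measure.

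Consider the machine that, on input $\sigma$, simulates one run of $R$ and draws an independent uniform real $y\in[0,1]$ bit by bit. It approximates $y$ and $\nu_Z(\sigma)$ until they are separated, and outputs $1$ if $y$ is the smaller and $0$ otherwise. This machine halts almost surely and outputs $1$ with probability $\nu(\sigma)$. By \eqref{eq:reflective} and (R1), the function $\sigma\mapsto\nu(\sigma)$ is $O$-computable, and hence so are the conditionals of $\nu$. The construction is effective in $R$, so (R2) gives $\nu\in\M$ and $K(\nu)\leq K(R)+O(1)$. Now apply \eqref{eq:dominance} to $\E[Z(\sigma)]\leq\nu(\sigma)/\xi(\sigma)$.
\end{proof}

\subsection{Overlapping bets}

Overlap is usually avoided by splitting time into residue classes \cite{Kusum,VovkLLN}, or by waiting for one bet to finish before placing the next \cite{VovkLong}. We need to add to a position while earlier bets are still open. The inequality below permits this. Its use of weighted geometric means follows Janson's treatment of partly dependent sums \cite{Janson}; here the windows and stakes may depend on the data.

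\begin{definition}
A \emph{horizon} is a function $h:\fs\to\{1,2,\ldots\}$. A \emph{betting plan} consists of a horizon and, for each history $\sigma$, a payoff $f_\sigma:\{0,1\}^{h(\sigma)}\to[0,1]$ and a stake $s_\sigma\geq0$. Along a sequence $\alpha$ we write
\[
e_t=t+h(\alpha_{1:t}),\qquad f_t=f_{\alpha_{1:t}}(\alpha_{t+1}\cdots\alpha_{e_t}),\qquad s_t=s_{\alpha_{1:t}}.
\]
The \emph{window} at time $t$ is the interval $(t,e_t]$. The stake still open at time $t$, and the increase in its square caused by the new bet, are
\[
a_t=\sum_{u<t<e_u}s_u,\qquad v_t=(a_t+s_t)^2-a_t^2.
\]
For a measure $\rho$ and $n\geq t$, put $F^\rho_{t,n}=\E_\rho[f_t\mid\alpha_{1:n}]$.
\end{definition}

\begin{proposition}
\label{prop:overlap}
For every betting plan and every measure $\rho$, there is a positive $\rho$-supermartingale $Z$ with $Z(\epsilon)=1$ such that, for all $\alpha$ and $n$,
\[
\log Z(\alpha_{1:n})\geq\sum_{t<n}\Bigl(s_t(F^\rho_{t,n}-F^\rho_{t,t})-\frac{v_t}8\Bigr).
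\]
Moreover, $Z$ is uniformly computable from the plan and the conditionals of $\rho$.
\end{proposition}

\begin{proof}
We omit the superscript $\rho$. For $x\in[0,1]$ and $a\geq0$, let
\[
\psi_x(a)=\log(1-x+xe^a),\qquad\phi(a,x)=\int_0^1\psi_x'(ay)\,dy.
\]
Thus $\phi(a,x)=\psi_x(a)/a$ for $a>0$. Since $\psi_x''=\psi_x'(1-\psi_x')\in[0,1/4]$, we have
\begin{equation}
\label{eq:phi}
\phi(0,x)=x,\qquad0\leq\partial_a\phi(a,x)=\int_0^1y\,\psi_x''(ay)\,dy\leq\frac18.
\end{equation}
Define
\[
\log Z(\alpha_{1:n})=\sum_{t<n,\ e_t\leq n}s_tf_t+\sum_{t<n<e_t}s_t\phi(a_n,F_{t,n})-\sum_{t<n}\Bigl(s_tF_{t,t}+\frac{v_t}8\Bigr).
\]
This expression depends only on $\alpha_{1:n}$, vanishes for $n=0$, and is computable as stated. The lower bound follows from $\phi(a,x)\geq x$.

To check the supermartingale inequality, fix $\alpha_{1:n}$. This determines
\[
J=\{t\leq n:e_t>n\},\qquad S=\sum_{t\in J}s_t=a_n+s_n,\qquad
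B=\sum_{t<n,\ e_t\leq n}s_tf_t-\sum_{t\leq n}\Bigl(s_tF_{t,t}+\frac{v_t}8\Bigr).
\]
We have $a_{n+1}\leq S$, and $f_t=F_{t,n+1}$ when $e_t=n+1$. Hence \eqref{eq:phi} gives
\[
Z(\alpha_{1:n+1})\leq e^B\,G\bigl((F_{t,n+1})_{t\in J}\bigr),
\qquad\text{where }G(x)=\exp\sum_{t\in J}s_t\phi(S,x_t).
\]
If $S=0$, then $G=1$. Otherwise $G(x)=\prod_{t\in J}(1-x_t+x_te^S)^{s_t/S}$ is a weighted geometric mean of positive affine functions. In both cases $G$ is concave, so Jensen's inequality yields
\[
\E_\rho[Z(\alpha_{1:n+1})\mid\alpha_{1:n}]\leq e^B\,G\bigl((F_{t,n})_{t\in J}\bigr).
\]
Finally, the derivative bound in \eqref{eq:phi} gives
\[
\sum_{t\in J}s_t\phi(S,F_{t,n})\leq\sum_{t\in J\setminus\{n\}}s_t\phi(a_n,F_{t,n})+\frac{a_ns_n}8+s_nF_{n,n}+\frac{s_nS}8.
\]
Since $a_ns_n+s_nS=v_n$, the right-hand side equals $\log Z(\alpha_{1:n})-B$.
\end{proof}

\subsection{Incomplete Models}

The view of incomplete models as convex sets of measures is due to Kosoy \cite{Kosoy}. Given countably many models and a sequence of metrics, she constructs a forecaster that approaches each true model in the associated Kantorovich--Rubinstein distances. Suitable metrics give total variation over any one prescribed finite horizon. That forecaster is built for the chosen metrics, need not arise by conditioning a single measure, and comes with no error bound. Our results concern the fixed Bayesian predictor $\xi$. We borrow from Kosoy the use of a separating functional as a bet.

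\begin{definition}
An \emph{incomplete model} is a family $I=(I_\sigma)_{\sigma\in\fs}$ of nonempty convex sets of measures. A measure $\mu$ is \emph{compatible} with $I$ if $\mu_\sigma\in I_\sigma$ whenever $\mu(\sigma)>0$. The model is \emph{effective} if its lower expectation
\[
\underline{\E}_\sigma f=\inf_{\nu\in I_\sigma}\E_\nu f
\]
is $O$-computable as a function of $\sigma$, $m$ and $f:\{0,1\}^m\to\mathbb Q\cap[0,1]$. The complexity of $I$ is that of this function. The error of $\xi$ over $m$ steps is
\[
d_m(\sigma)=\inf_{\nu\in I_\sigma}\ \sup_A|\xi_\sigma(A)-\nu(A)|,
\]
where $A$ ranges over events determined by the first $m$ bits, or over all Borel sets if $m=\infty$.
\end{definition}

The error is nondecreasing in $m$. For finite $m$, apply the minimax theorem to the closure of the set of $m$-bit marginals of $I_\sigma$. This gives
\begin{equation}
\label{eq:dual}
d_m(\sigma)=\max_{f:\{0,1\}^m\to[0,1]}\bigl(\underline{\E}_\sigma f-\E_{\xi_\sigma}f\bigr).
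\end{equation}

Both kinds of model in \cite{Kusum} are effective. Given computable next-bit bounds $l\leq u$, let $I_\sigma$ consist of the measures $\nu$ with $l(\sigma\tau)\nu(\tau)\leq\nu(\tau1)\leq u(\sigma\tau)\nu(\tau)$ for all $\tau$. Backward induction computes the lower expectation by taking the smaller of the two endpoint values at each node. Given instead uniformly decidable events $A_\sigma\subseteq\{0,1\}^m$, let $I_\sigma=\{\nu:l(\sigma)\leq\nu(A_\sigma)\leq u(\sigma)\}$. Then
\[
\underline{\E}_\sigma f=\min_{r\in\{l(\sigma),u(\sigma)\}}\Bigl(r\min_{A_\sigma}f+(1-r)\min_{A_\sigma^c}f\Bigr).
\]
If $A_\sigma$ or its complement is empty, we impose no constraint at $\sigma$. For both kinds, the error studied in \cite{Kusum} is almost surely at most ours, with $m=1$ in the first case.

\begin{definition}
For a horizon $h$, write $d_h(\sigma)=d_{h(\sigma)}(\sigma)$ and
\[
V_h(\alpha)=\sup_D\sum_{t\in D}d_h(\alpha_{1:t})^2,
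\]
where $D$ ranges over finite sets of times whose windows along $\alpha$ are pairwise disjoint. The horizon is \emph{ordered} if $e_t\leq e_{t+1}$ for every $t$ and every $\alpha$.
\end{definition}

\begin{theorem}
\label{thm:upper}
There is a constant $C$ such that the following hold for every effective incomplete model $I$ and every compatible measure $\mu$.
\begin{enumerate}[label=(\alph*)]
\item For every ordered $O$-computable horizon $h$,
\[
\E_\mu[V_h]\leq2\bigl(K(I,h)+C\bigr)\ln2,
\qquad
\E_\mu\bigl[e^{V_h/8}\bigr]\leq2^{(K(I,h)+C)/2}.
\]
\item For every integer $m\geq1$,
\[
2\,\E_\mu\Bigl[\sum_{t=0}^\infty d_m(\alpha_{1:t})^2\Bigr]\leq m\bigl(K(I,m)+C\bigr)\ln2.
\]
\item If $h$ is any horizon bounded above by an $O$-computable function $g:\fs\to\mathbb R$, then $d_h(\alpha_{1:t})\to0$ $\mu$-almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
We describe a machine $R$ that builds a betting plan, treating histories in order of length. The three parts differ in the choice of stakes and horizon.

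\emph{Choosing the payoffs.} At a history $\sigma$, let $\kappa=2^{-|\sigma|-2}$. For every $f:\{0,1\}^{h(\sigma)}\to\{0,\kappa,2\kappa,\ldots,1\}$, the machine estimates $\underline{\E}_\sigma f-\E_{\xi_\sigma}f$ within $\kappa$. It lets $f_\sigma$ be a function with the largest estimate, and $\delta_\sigma$ be that estimate minus $\kappa$. If this number is negative, it uses $f_\sigma=0$ and $\delta_\sigma=0$ instead. Rounding a maximizer in \eqref{eq:dual} down to the grid loses at most $\kappa$, so
\begin{equation}
\label{eq:edge}
\max\{0,\,d_h(\sigma)-2^{-|\sigma|}\}\leq\delta_\sigma\leq\underline{\E}_\sigma f_\sigma-\E_{\xi_\sigma}f_\sigma\leq d_h(\sigma)\leq1.
\end{equation}
Writing $\delta_t=\delta_{\alpha_{1:t}}$, we obtain for every set $D\subseteq\mathbb N$
\begin{equation}
\label{eq:round}
\sum_{t\in D}d_h(\alpha_{1:t})^2\leq\sum_{t\in D}\bigl(\delta_t^2+2^{1-t}\bigr)\leq\sum_{t\in D}\delta_t^2+4.
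\end{equation}

\emph{Two comparison inequalities.} Suppose that $R$ also chooses rational stakes, with $a_t+s_t\leq4$ along every sequence. It then prints a name of the $\xi$-supermartingale $Z$ of Proposition~\ref{prop:overlap}. Draw $\alpha$ from $\mu$ independently of the run, and let $\E$ denote expectation over both. Proposition~\ref{prop:random} gives $\E[Z(\alpha_{1:n})]\leq2^{K(R)+O(1)}$.

Put $N_n=\sum_{t<n}s_t(F^\mu_{t,n}-F^\mu_{t,t})$, which has mean zero for each fixed run. Compatibility and \eqref{eq:edge} give $F^\mu_{t,t}-F^\xi_{t,t}\geq\delta_t$ almost surely. Also $F^\xi_{t,n}=F^\mu_{t,n}$ when $e_t\leq n$, and the other bets placed before time $n$ have total stake $a_n\leq4$. Therefore
\begin{equation}
\label{eq:logZ}
\log Z(\alpha_{1:n})\geq N_n+\sum_{t<n}\Bigl(s_t\delta_t-\frac{v_t}8\Bigr)-4.
\end{equation}
Taking expectations and using the concavity of the logarithm yields
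\begin{equation}
\label{eq:mean}
\E\Bigl[\sum_{t<n}\Bigl(s_t\delta_t-\frac{v_t}8\Bigr)\Bigr]\leq\bigl(K(R)+O(1)\bigr)\ln2.
\end{equation}

Next apply Proposition~\ref{prop:overlap} to $\mu$, with the same stakes and the payoffs $1-f_\sigma$. For each run we get a $\mu$-supermartingale $Z'$ with $\log Z'(\alpha_{1:n})\geq-N_n-\sum_{t<n}v_t/8$, and $\E[Z'(\alpha_{1:n})]\leq1$. No computability of $\mu$ is needed here. Add this lower bound to \eqref{eq:logZ} and use $\E[\sqrt{ZZ'}]\leq\sqrt{\E[Z]\,\E[Z']}$ to obtain
\begin{equation}
\label{eq:exp}
\E\Bigl[\exp\Bigl(\frac12\sum_{t<n}\Bigl(s_t\delta_t-\frac{v_t}4\Bigr)\Bigr)\Bigr]\leq2^{K(R)/2+O(1)}.
\end{equation}

\emph{Part (a).} Fix $\eta\in\{1,2\}$ and choose
\[
s_t=\max\{0,\,\eta\delta_t-a_t\}.
\]
Thus the open stake is raised to $\eta\delta_t$ whenever it lies below that level. This is a continuous counterpart of the doubling rule in online interval scheduling \cite{Woeginger}. Since $a_{t+1}\leq a_t+s_t=\max\{a_t,\eta\delta_t\}$, induction gives $a_t+s_t\leq\eta$. If $s_t>0$, then $a_t+s_t=\eta\delta_t$, so in all cases
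\begin{equation}
\label{eq:cost}
v_t=s_t(2a_t+s_t)\leq2\eta s_t\delta_t.
\end{equation}

We claim that $W=\sum_{u\geq0}v_u$ controls every family of disjoint windows. For a time $t$, list $J_t=\{u\leq t:e_u>t\}$ as $u_1<\cdots<u_r$. Put $S_0=0$ and $S_j=s_{u_1}+\cdots+s_{u_j}$. The bets placed at $u_1,\ldots,u_{j-1}$ are open at time $u_j$, so $a_{u_j}\geq S_{j-1}$ and $v_{u_j}\geq S_j^2-S_{j-1}^2$. Summing over $j$ gives
\[
\sum_{u\in J_t}v_u\geq S_r^2=(a_t+s_t)^2\geq\eta^2\delta_t^2.
\]
Suppose that $t<t'$ have disjoint windows. Since $h$ is ordered, every $u\in J_t$ satisfies $e_u\leq e_t\leq t'$, so $J_t\cap J_{t'}=\varnothing$. Together with \eqref{eq:round}, this proves
\begin{equation}
\label{eq:VW}
V_h\leq W/\eta^2+4.
\end{equation}

We have $K(R)\leq K(I,h)+O(1)$. For $\eta=2$, \eqref{eq:cost} gives $s_t\delta_t-v_t/8\geq v_t/8$. By \eqref{eq:mean} and monotone convergence, $\E[W]\leq8(K(I,h)+O(1))\ln2$. For $\eta=1$, \eqref{eq:cost} gives $s_t\delta_t-v_t/4\geq v_t/4$, and \eqref{eq:exp} gives $\E[e^{W/8}]\leq2^{K(I,h)/2+O(1)}$. Both assertions now follow from \eqref{eq:VW}.

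\emph{Part (b).} Take $h=m$. The machine draws $j$ uniformly from $\{0,\ldots,m-1\}$, independently of its choices of $f_\sigma$ and $\delta_\sigma$. It stakes $s_t=4\delta_t$ when $t\equiv j\pmod m$, and nothing at other times. At the betting times $a_t=0$, so $s_t\delta_t-v_t/8=2\delta_t^2$. Averaging over $j$ in \eqref{eq:mean} gives
\[
\frac2m\,\E\Bigl[\sum_{t<n}\delta_t^2\Bigr]\leq\bigl(K(I,m)+O(1)\bigr)\ln2.
\]
Let $n\to\infty$ and apply \eqref{eq:round}.

\emph{Part (c).} From approximations to $g$, the machine chooses integers $\tilde h(\sigma)\geq\max\{1,g(\sigma)\}$ with $\tilde h(\sigma b)\geq\tilde h(\sigma)$. The horizon $\tilde h$ may depend on the run, but it is ordered and at least $h$. The argument for (a) allows this dependence and shows that $V_{\tilde h}<\infty$ almost surely. If $d_{\tilde h}(\alpha_{1:t})$ exceeded a positive constant infinitely often, we could select infinitely many such times with disjoint windows, and $V_{\tilde h}$ would be infinite. Hence $d_h(\alpha_{1:t})\leq d_{\tilde h}(\alpha_{1:t})\to0$ almost surely. The left-hand side does not depend on the run, so it tends to zero $\mu$-almost surely.
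\end{proof}

Part (b) contains \cite[Theorems~2.6 and~4.1]{Kusum}. By part (a) and Markov's inequality, $V_h$ exceeds $4(K(I,h)+C)\ln2+x$ with probability at most $e^{-x/8}$. We do not claim that the numerical factors in (a) are optimal.

\subsection{The Exact Range of Horizons}

The \emph{repeated-bit model} is given by the next-bit bounds that leave each odd bit free and force each even bit to equal its predecessor. For a finite or infinite string $x$, let $\bar x$ be obtained by writing each bit twice. The point mass at $\bar\beta$ is compatible with this model for every $\beta\in\cp$. A \emph{mismatch} is an even position whose bit differs from the preceding bit. Let $\mis_m(\sigma)$ be the $\xi$-probability, given $\sigma$, of a mismatch among the next $m$ positions. The model gives this event probability zero, so $d_m(\sigma)\geq\mis_m(\sigma)$.

For ordinary normalized Solomonoff induction, Bauwens and Kuznetsov \cite{BK} show that the one-step mismatch probabilities can have infinite sum along such a sequence. This cannot happen for $\xi$. Indeed, $\xi$ dominates the measure that follows $\xi$ at odd positions and always repeats, so $\prod_t(1-\mis_1(\bar\beta_{1:t}))$ is bounded away from zero. The failure we exhibit comes instead from mismatches that $\xi$ expects on branches the data do not take.

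\begin{theorem}
\label{thm:exact}
For any function $h:\mathbb N\to\{1,2,\ldots\}\cup\{\infty\}$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every effective incomplete model and every compatible $\mu$, we have $d_{h(t)}(\alpha_{1:t})\to0$ $\mu$-almost surely.
\item For every $\beta\in\cp$, we have $\mis_{h(t)}(\bar\beta_{1:t})\to0$.
\item There is an $O$-computable $g:\mathbb N\to\mathbb R$ with $h(t)\leq g(t)$ for all sufficiently large $t$.
\end{enumerate}
Moreover, there is a constant $c>0$, independent of $h$, such that whenever (iii) fails, some $\beta$ satisfies $\mis_{h(t)}(\bar\beta_{1:t})\geq c$ for infinitely many $t$.
\end{theorem}

As in \cite{LHG}, we choose the free bits by consulting the predictor. Placing weight on branches that such a sequence avoids is an idea used by Hutter and Muchnik \cite{HM}, and the search in the proof is modelled on the locking sequences of Blum and Blum \cite{BB}.

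Parse the free bits into \emph{blocks} $0^n1b$, with $n\geq0$ and $b\in\{0,1\}$. A \emph{transcript} is a finite concatenation of blocks, possibly empty. A \emph{fork} is a string $w0^n1$ with $w$ a transcript. The parsing is unique, and the set of forks is decidable. For a fork $\pi$ and a string $x$, define the $O$-computable functions
\[
\gamma(\pi)=\max\bigl\{0,\,\xi(0|\pi)-\tfrac12\bigr\},\qquad
\Gamma(x)=\max\bigl(\{0\}\cup\{\gamma(\pi):\pi\text{ is a fork and }\pi0\preceq x\}\bigr).
\]
Note that $\xi$ is applied here to the undoubled string. Call $x$ \emph{safe} if $\Gamma(x)=0$. If $w$ is a safe transcript and $\pi=w0^n1$, then $\pi$ and $\pi1$ are safe, and $\pi0$ is safe exactly when $\gamma(\pi)=0$.

\begin{proposition}
\label{prop:fork}
There is a constant $c>0$ with the following property. Let $\pi$ be a safe fork with $\gamma(\pi)>0$, and let $\sigma$ be the prefix of $\bar\pi$ of length $2|\pi|-1$ or $2|\pi|$. Then $\mis_m(\sigma)\geq c$ whenever $m\geq3/\gamma(\pi)$.
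\end{proposition}

\begin{proof}
Define a measure $\nu$ by
\[
\nu(b\,|\,\bar x)=\xi(b|x),\qquad\nu(1-b\,|\,\bar xb)=\min\{1,\,|xb|\,\Gamma(xb)\},
\]
and by fair coin tosses at histories that already contain a mismatch. By (R2), $\nu\in\M$. Every prefix of $\pi$ is safe, so $\nu(\bar\pi0)=\xi(\pi0)>\xi(\pi)/2$.

Write $\gamma=\gamma(\pi)\leq1/2$ and $N=\max\{|\pi|+1,\lceil1/\gamma\rceil\}$. Every string $x\succeq\pi0$ of length $N$ has $|x|\,\Gamma(x)\geq1$. Given $\bar\pi0$, the measure $\nu$ therefore produces a mismatch by position $2N$ with probability one. Since $|\sigma|\geq2|\pi|-1\geq1$,
\[
2N-|\sigma|\leq\max\{3,\,2/\gamma+1\}\leq3/\gamma\leq m.
\]
Choose $c_1>0$ with $\xi\geq c_1\nu$. Then $\xi(\sigma)\mis_m(\sigma)\geq c_1\nu(\bar\pi0)\geq c_1\xi(\pi)/2$.

It remains to compare $\xi(\pi)$ with $\xi(\sigma)$. The measure $\rho$ with $\rho(b|x)=\xi(b|\bar x)$ belongs to $\M$, so $\xi\geq c_2\rho$ for some $c_2>0$. Deleting the even-position factors from the chain rule for $\xi(\sigma)$ leaves $\rho(\pi)$. Thus $\xi(\pi)\geq c_2\rho(\pi)\geq c_2\xi(\sigma)$, and we may take $c=c_1c_2/2$.
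\end{proof}

We need one more comparison hypothesis. Let $\theta\in\M$ satisfy $\theta(0|\pi)=4/5$ at every fork $\pi$, and let it use the conditionals of $\xi$ elsewhere. The ratio $\theta(x)/\xi(x)$ is positive, changes only at the bit following a fork, and is bounded by dominance.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
After changing finitely many values of $h$ and $g$, Theorem~\ref{thm:upper}(c) shows that (iii) implies (i). Applying (i) to the repeated-bit model and the point mass at $\bar\beta$ gives (ii). It remains to prove the last assertion, so suppose that (iii) fails.

We first claim that every safe transcript $w$ extends to a safe transcript $w'$ such that
\begin{equation}
\label{eq:lock}
\gamma(w'0^n1)>0\qquad\text{for every }n\geq0.
\end{equation}
Otherwise, each safe transcript $w'\succeq w$ has some $n$ with $\xi(0|w'0^n1)\leq1/2$. Appending the block $0^n10$ then preserves safety and multiplies $\theta/\xi$ by at least $8/5$. Repeating this step makes $\theta/\xi$ unbounded, a contradiction.

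Fix $w'$ as in \eqref{eq:lock}. For $t>2|w'|$, let $\pi(t)$ be the fork of the form $w'0^n1$ with length $\lceil t/2\rceil$, and put $g(t)=3/\gamma(\pi(t))$. Put $g(t)=1$ for smaller $t$. By \eqref{eq:lock}, $g$ is defined everywhere and is $O$-computable, with $w'$ written into the program. Since (iii) fails, some $t>2|w'|$ has $h(t)>g(t)$. Proposition~\ref{prop:fork} then gives $\mis_{h(t)}(\bar\beta_{1:t})\geq c$ for every $\beta$ extending $\pi(t)$.

The string $\pi(t)1$ is a safe transcript that properly extends $w$, so the construction can be repeated from it. Starting from $\epsilon$, we obtain an increasing sequence of transcripts and of times $t$. The limit of the transcripts is the required $\beta$.
\end{proof}

Taking $h=\infty$ gives the following.

\begin{corollary}
For every reflective oracle $O$ and every dominant $\xi\in\M$, there is a sequence $\alpha$ with $\alpha_{2n}=\alpha_{2n-1}$ for all $n$ such that the $\xi$-probability, given $\alpha_{1:t}$, that this rule holds forever does not tend to $1$.
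\end{corollary}

For a fixed model, Theorem~\ref{thm:upper}(a) bounds $\E_\mu[V_h]$ linearly in $K(h)$. The same forks show that this order is correct.

\begin{proposition}
\label{prop:sharp}
There is a constant $c'>0$ such that, for every sufficiently large $k$, there are an ordered $O$-computable horizon $h$ with $K(h)\leq k$ and a sequence $\beta$ with $V_h(\bar\beta)\geq c'k$ for the repeated-bit model.
\end{proposition}

\begin{proof}
Let $n=\lfloor k/3\rfloor$. Starting from the fork $\pi_1=1$, define for $j=1,\ldots,n$
\[
(b_j,m_j)=\begin{cases}(1,\lceil3/\gamma(\pi_j)\rceil),&\gamma(\pi_j)>0,\\(0,1),&\gamma(\pi_j)=0,\end{cases}
\qquad\pi_{j+1}=\pi_jb_j0^{m_j}1.
\]
Every $\pi_j$ is a safe fork, and $\xi(b_j|\pi_j)\leq1/2$. If $r$ of the bits $b_j$ equal $1$, then
\[
\theta(\pi_{n+1})/\xi(\pi_{n+1})\geq(8/5)^{n-r}(2/5)^r=(8/5)^n4^{-r}.
\]
The left-hand side is bounded and $(8/5)^3>4$, so $r\geq n/3-O(1)$.

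Put $t_j=2|\pi_j|$, so that $t_{j+1}>t_j+m_j$. Define a horizon depending only on the length $t$ of the history by
\[
t+h(t)=\max\bigl(\{t+1\}\cup\{t_j+m_j:j\leq n,\ t_j\leq t\}\bigr).
\]
It is ordered, $h(t_j)=m_j$, and the windows at $t_1,\ldots,t_n$ are disjoint. For any $\beta$ extending $\pi_{n+1}$, Proposition~\ref{prop:fork} gives $V_h(\bar\beta)\geq c^2r$.

To describe $h$, we supply $n$, the bits $b_j$ and the parities of the $m_j$. Suppose that $\pi_j$ has been recovered. If $b_j=0$, then $m_j=1$. If $b_j=1$, an approximation to $3/\gamma(\pi_j)$ within $1/4$ leaves at most two consecutive candidates for $m_j$, and the parity identifies the right one. This recovers $\pi_{j+1}$. Hence $K(h)\leq2n+O(\log n)\leq k$ for large $k$, and $c'=c^2/10$ suffices.
\end{proof}

\section{Every dominant predictor presents the reflective class}

We recall the terminology of \cite{Kusum}. A name of a measure is a name of its next-bit conditionals, with arbitrary values at histories of probability zero. The class $H(\rho)$ consists of the measures $\nu$ for which one deterministic program transforms every name of $\rho$ into a name of $\nu$. The least prefix-free length of such a program is $K_\rho(\nu)$, and $\rho$ \emph{presents} the class $H(\rho)$. For $\rho\in\M$, Kusum shows that
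\begin{equation}
\label{eq:closure}
H(\rho)\subseteq\M\qquad\text{and}\qquad K(\nu)\leq K_\rho(\nu)+O_\rho(1)\quad\text{for }\nu\in H(\rho);
\end{equation}
see \cite[Proposition~2.3 and the proof of Proposition~2.5]{Kusum}. In \cite[Theorem~3.2]{Kusum}, the reverse inclusion is obtained by overwriting some forecasts of $\xi$ with an encoding of the class.

No overwriting is needed, because a hypothesis that encodes the class already belongs to it, and the predictor learns that hypothesis. The argument is related to the classical proof that a set computable with positive probability is computable \cite{LMSS,Sacks}.

\begin{theorem}
\label{thm:presentation}
Let $\rho$ be any measure with respect to which $\xi$ is absolutely continuous. Then one deterministic program transforms every name of $\rho$ into a name of $(T,\sigma)\mapsto q_{T,\sigma}$. Consequently $\M\subseteq H(\rho)$. If also $\rho\in\M$, then
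\[
H(\rho)=\M\qquad\text{and}\qquad K_\rho(\nu)=K(\nu)+O_\rho(1)\quad\text{for all }\nu\in\M.
\]
In particular, these conclusions hold for every dominant member of $\M$.
\end{theorem}

\begin{proof}
Fix a computable list $(T_n,\sigma_n,j_n,k_n)_{n\geq1}$ in which every tuple $(T,\sigma,j,k)$ with $j,k\in\mathbb N$ occurs infinitely often. Set
\[
p_n=\min\bigl\{1,\,\max\{0,\,2^{k_n}q_{T_n,\sigma_n}-j_n\}\bigr\}.
\]
Let $\zeta$ be the measure under which the bits are independent and the $n$-th bit is $1$ with probability $p_n$. By (R1) and (R2), $\zeta\in\M$. Hence $\zeta\ll\xi\ll\rho$. By the Blackwell--Dubins theorem \cite{BD}, the total variation distance between $\zeta_{\alpha_{1:t}}$ and $\rho_{\alpha_{1:t}}$ tends to zero $\zeta$-almost surely. We can therefore fix a string $w$ such that
\[
|\rho(\alpha_n=1\mid w)-p_n|<1/4\qquad\text{for every }n>|w|.
\]
The string $w$ is written into the program. Since $\xi$ has full support, so does $\rho$, and $\rho(\alpha_n=1\mid w)$ is a finite sum of products of its conditionals. From any name of $\rho$ we can thus compute rationals $z_n$ with $|z_n-p_n|<1/2$ for all $n>|w|$.

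This fixed accuracy determines $q=q_{T,\sigma}$ to any precision $2^{-k}$. For each $j\in\{0,\ldots,2^k\}$, find an index $n(j)>|w|$ at which $(T,\sigma,j,k)$ is listed. If $z_{n(j)}\geq1/2$, then $p_{n(j)}>0$, so $2^kq>j$. If $z_{n(j)}<1/2$, then $p_{n(j)}<1$, so $2^kq<j+1$. The second case holds for $j=2^k$. The least $j$ for which it holds satisfies $j-1<2^kq<j+1$, and the program returns $j2^{-k}$.

Combining this program with a shortest description of a machine for $\nu\in\M$ gives $\nu\in H(\rho)$ and $K_\rho(\nu)\leq K(\nu)+O_\rho(1)$. For $\rho\in\M$, the opposite inclusion and inequality are \eqref{eq:closure}.
\end{proof}

\begin{corollary}
The conditions of Theorem~\ref{thm:exact} hold if and only if $h$ is eventually bounded by a function $g:\mathbb N\to\mathbb R$ that one deterministic program computes from every name of $\xi$.
\end{corollary}

\begin{proof}
A machine using $O$ can almost surely produce a name of $\xi$, so every such $g$ is $O$-computable. Conversely, if $g$ is $O$-computable, (R2) supplies $T$ with $q_{T,\sigma}=1/(1+e^{-g(|\sigma|)})$. Theorem~\ref{thm:presentation} computes these values from every name of $\xi$, and $g(t)=\log\bigl(q_{T,0^t}/(1-q_{T,0^t})\bigr)$.
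\end{proof}

\section{Appendix}

\begin{theorem}[Horizons that work for every oracle]
There is a reflective oracle $O$ for which every $O$-computable function $g:\mathbb N\to\mathbb R$ is bounded above by a computable function. Consequently, $h$ satisfies the conditions of Theorem~\ref{thm:exact} for all reflective oracles if and only if it is eventually bounded by a computable function.
\end{theorem}

\begin{proof}
Split a sequence $X\in\cp$ computably into infinitely many subsequences. Read these as binary expansions of candidate values $O(T,\sigma,p)$ and $q_{T,\sigma}$. The probability that a machine halts with a given output within $s$ steps is a polynomial with rational coefficients in finitely many values of $O$, and this polynomial can be found effectively. Hence output probabilities are uniformly lower semicomputable from $X$.

A violation of \eqref{eq:reflective} takes one of four forms:
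\begin{gather*}
\lambda^O_T(1|\sigma)>q_{T,\sigma};\qquad\lambda^O_T(0|\sigma)>1-q_{T,\sigma};\\
p<q_{T,\sigma}\text{ and }O(T,\sigma,p)<1;\qquad p>q_{T,\sigma}\text{ and }O(T,\sigma,p)>0.
\end{gather*}
Each can be detected effectively from a finite prefix of $X$. The sequences encoding reflective oracles therefore form a $\Pi^0_1$ class, which is nonempty because reflective oracles exist. By the hyperimmune-free basis theorem \cite{JS}, it has a member $X$ such that every $X$-computable function $\mathbb N\to\mathbb N$ is bounded by a computable function. Let $O$ be the oracle encoded by $X$.

Suppose that a machine using $O$ computes $g$. Given $t$, use $X$ to search for a rational $r$ that this machine outputs with positive probability on input $(t,0)$. The search ends, and $g(t)\leq r+1$ because the machine is almost surely correct. Thus $g$ has an $X$-computable bound with values in $\mathbb N$, and hence a computable bound. The last assertion follows from Theorem~\ref{thm:exact}, since computable functions are $O$-computable for every $O$.
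\end{proof}

\end{document}
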